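\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Lt}{\mathcal{L}_2}
\newcommand{\Le}{\mathcal{L}_{2e}}
\newcommand{\Hi}{\mathbf{H}_\infty}
\newcommand{\RH}{\mathbf{RH}_\infty}
\newcommand{\RL}{\mathbf{RL}_\infty}
\newcommand{\rad}{\mathsf{r}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sm}[1]{\left[\begin{smallmatrix}#1\end{smallmatrix}\right]}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}

\title{When the IQC theorem needs well-posedness along the homotopy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
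The integral quadratic constraint (IQC) theorem assumes that a feedback loop is well-posed at every point of a homotopy, whereas graph separation results involve only the actual loop. This paper determines, in continuous time, when the extra assumption can be deleted. Consider a stable rational plant and a rational multiplier $\Pi$, with $\Pi_{11}$ uniformly positive, that satisfy the frequency-domain inequality of the IQC theorem. We prove that the assumption can be deleted for all bounded causal uncertainties if and only if $\Pi_{22}(\infty)\le0$. Earlier results ask for this sign at every frequency. If the condition holds, the two IQC conditions become truncated time-domain conditions without any well-posedness. If it fails, there is a globally Lipschitz causal uncertainty that satisfies the IQC along the whole homotopy and gives a well-posed but unstable loop. In contrast, for a stable rational plant and an uncertainty whose direct feedthrough is a continuous memoryless map, the assumption can be deleted for every multiplier.
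\end{abstract}

\section{Motivation}

The IQC theorem of \citet{MR97} proves the stability of a loop formed by a linear system $G$ and an uncertainty $\Delta$ from inequalities on finite-energy signals. It needs the loop of $G$ and $\tau\Delta$ to be well-posed for each $\tau\in[0,1]$. The intermediate loops belong to the proof and not to the system under study. When $G$ and $\Delta$ both have direct feedthrough, these loops contain nonlinear algebraic equations, and their well-posedness is a problem in its own right \citep{GL26}. Graph separation \citep{Safonov80,Teel96} has no intermediate loops, but it needs inequalities on every finite horizon.

The known bridge between the two theories is a sign condition on the multiplier. If $\Pi$ is rational, with $\Pi_{11}$ positive and $\Pi_{22}$ negative at all frequencies, then a $J$-spectral factorization turns both IQC conditions into finite-horizon conditions and the homotopy disappears \citep{Seiler15,CS17}. Related results are given by \citet{Megretski10}, \citet{VS13} and, for scaled graphs, \citet{BP26}. \citet{CS17} call such a factorization doubly-hard. They locate any possible advantage of the IQC theorem in the case where $G$ is linear and $\Pi_{22}$ is not negative.

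Later work has treated that case under further hypotheses. \citet{SV18} give a dissipativity proof for general rational multipliers. It needs no well-posedness if $\Pi_{22}\le0$ at all frequencies, and otherwise it keeps well-posedness for every $\tau$. \citet{Freeman22} replaces well-posedness by weaker continuity and controllability properties, which are again imposed along the path. \citet{CKFS24} remove the assumption when the IQC holds incrementally. It remains in recent non-incremental results such as \citet[Theorem~4]{CKS26}. These works do not decide for which multipliers the IQC theorem is true when only the actual loop is well-posed.

The main contribution of this paper is the answer to that question. Let $G$ and $\Pi$ be rational and satisfy the frequency-domain inequality of the IQC theorem, with the usual normalization that $\Pi_{11}$ is uniformly positive. Then the intermediate well-posedness assumption can be deleted for all bounded causal $\Delta$ if and only if
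\[
\Pi_{22}(\infty)\le0
\]
(Theorem~\ref{thm:main}). The sign of $\Pi_{22}$ at finite frequencies plays no role. Three results lie behind this statement and delimit it:
\begin{itemize}
\item Sufficiency holds also for non-rational plants and multipliers, with the sign condition read as a limit (Theorem~\ref{thm:suff}).
\item For rational $G$, no sign condition is needed if the feedthrough of $\Delta$ is a continuous memoryless map, in the sense of Definition~\ref{def:cf} (Theorem~\ref{thm:cf}).
\item Necessity holds for \emph{every} pair $(G,\Pi)$ as above, including single-input single-output ones, and the destabilizing $\Delta$ can be taken globally Lipschitz (Theorem~\ref{thm:nec}).
\end{itemize}
The second result rests on Brouwer's fixed point theorem, which suggests that continuity of $\Delta$ should always be enough. The third shows that it is not. In continuous time, one scalar signal can carry infinitely many channels without delay, and Brouwer's theorem fails in infinite dimensions.

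The paper is organized as follows. Section~\ref{sec:iqc} recalls the IQC theorem and isolates the step that uses well-posedness. Sections~\ref{sec:suff} and~\ref{sec:cf} prove the two positive results, and Section~\ref{sec:nec} constructs the unstable loops. Section~\ref{sec:comp} states the equivalence and treats loops of two nonlinear systems. Section~\ref{sec:conc} concludes. Two constructions are deferred to the Appendix.

\section{IQC theorem}\label{sec:iqc}

Signals are real and defined on $[0,\infty)$. We write $P_T$ for truncation to $[0,T]$ and $\|x\|_T=\|P_Tx\|$. An operator $K$ on $\Le$ is causal if $P_TK=P_TKP_T$ for all $T$. A causal $K$ is \emph{bounded} if $\|Kv\|_T\le\gamma\|v\|_T$ for some $\gamma$ and all $v,T$. The least such $\gamma$ is its gain $\|K\|$. It is \emph{Lipschitz} if $\|Kv-Kv'\|_T\le\gamma\|v-v'\|_T$ for some $\gamma$ and all $v,v',T$. A \emph{path} is a family $K_\tau$, $\tau\in[0,1]$, of bounded causal operators that is continuous in the gain norm.

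All frequency responses are conjugate symmetric. A \emph{multiplier} is a bounded measurable Hermitian-valued function $\Pi=\sm{\Pi_{11}&\Pi_{12}\\ \Pi_{21}&\Pi_{22}}$ on $j\R$, with diagonal blocks of sizes $m$ and $l$. For $x,y\in\Lt^{m+l}$ put
\[
[x,y]=\frac1{2\pi}\int_{-\infty}^{\infty}\hat x(j\omega)^*\Pi(j\omega)\hat y(j\omega)\,d\omega,\qquad \sigma(x)=[x,x].
\]
We write $\sigma(v,w)$ for $\sigma(x)$ when $x=(v,w)$.

\begin{definition}
A bounded causal $\Delta:\Le^m\to\Le^l$ \emph{satisfies the IQC} defined by $\Pi$ if $\sigma(v,\Delta v)\ge0$ for all $v\in\Lt^m$. It is \emph{admissible} if $\tau\Delta$ satisfies this IQC for every $\tau\in[0,1]$.
\end{definition}

The condition on the plant $G\in\Hi^{m\times l}$ is that, for some $\epsilon>0$,
\begin{equation}\label{eq:fdi}
\begin{bmatrix}G(j\omega)\\ I\end{bmatrix}^*\Pi(j\omega)\begin{bmatrix}G(j\omega)\\ I\end{bmatrix}\le-\epsilon I\quad\text{for almost all }\omega.
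\end{equation}
Since $G$ is linear and stable, all external inputs can be collected in one signal $r$. The loop is then $v=G\Delta v+r$.

\begin{definition}
The loop is \emph{well-posed} if $I-G\Delta$ has a causal inverse on $\Le^m$, and \emph{stable} if this inverse is also bounded. The systems $G$ and $\Delta$ are \emph{separated} if, for some $c$,
\[
\|v\|_T\le c\,\|v-G\Delta v\|_T\qquad\text{for all }v\in\Le^m,\ T\ge0.
\]
\end{definition}

Separation bounds every solution of the loop, and it asserts neither existence nor uniqueness. For a well-posed loop it is equivalent to stability.

\begin{theorem}[\citealp{MR97}]\label{thm:MR}
Let $G\in\RH$ satisfy \eqref{eq:fdi} and let $\Delta$ be admissible. If the loop of $G$ and $\tau\Delta$ is well-posed for every $\tau\in[0,1]$, then the loop of $G$ and $\Delta$ is stable.
\end{theorem}

The IQC at $\tau=0$ forces $\Pi_{11}\ge0$. Adding a small multiple of the identity to $\Pi_{11}$ preserves all the hypotheses, so it is customary \citep{CS17,SV18} to assume
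\begin{equation}\label{eq:pos}
\Pi_{11}(j\omega)\ge\kappa I\quad\text{for some $\kappa>0$ and almost all }\omega.
\end{equation}

The next two lemmas are the standard ingredients of Theorem~\ref{thm:MR}, arranged for later use.

\begin{lemma}\label{lem:est}
Let $G\in\Hi$ and let $\Delta$ be bounded and causal.
\begin{enumerate}
\item[(i)] If $\Delta$ satisfies the IQC and \eqref{eq:fdi} holds, then $\|v\|\le c\|v-G\Delta v\|$ for all $v\in\Lt$, where $c$ depends only on $\epsilon$, $\|\Pi\|_\infty$ and $\|G\|$.
\item[(ii)] Let $\sigma_T$, $T\ge0$, be quadratic forms whose bilinear forms are bounded by $C\|x\|_T\|y\|_T$, with $C$ independent of $T$. Suppose that, for some $\epsilon>0$,
\begin{equation}\label{eq:hard}
\sigma_T(v,\Delta v)\ge0,\qquad\sigma_T(Gw,w)\le-\epsilon\|w\|_T^2\qquad\text{for all }v,w\in\Le,\ T\ge0.
\end{equation}
Then $G$ and $\Delta$ are separated.
\end{enumerate}
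\end{lemma}

\begin{proof}
Put $w=\Delta v$ and $r=v-Gw$. In case (ii),
\[
0\le\sigma_T(Gw+r,w)\le-\epsilon\|w\|_T^2+2C(1+\|G\|)\|w\|_T\|r\|_T+C\|r\|_T^2.
\]
Hence $\|w\|_T$ is at most a fixed multiple of $\|r\|_T$, and so is $\|v\|_T=\|Gw+r\|_T$. Case (i) is the same calculation without truncation.
\end{proof}

Call a causal operator $K$ \emph{continuable} if, for all $v\in\Le$ and $T\ge0$, there is $\tilde v\in\Le$ with $P_T\tilde v=P_Tv$ and $\tilde v=K\tilde v$ on $(T,\infty)$. If $I-K$ has a causal inverse, then $K$ is continuable: take $\tilde v=(I-K)^{-1}P_T(I-K)v$. That a property of this kind can replace well-posedness is an idea of \citet{Freeman22}. In the form below, it has to be checked only after a finite-horizon bound is already known.

\begin{lemma}\label{lem:hom}
Let $K_\tau$ be a path with $K_0=0$ and $\|v\|\le c\|v-K_\tau v\|$ for all $v\in\Lt$ and $\tau\in[0,1]$. Denote by $\mathrm S(\tau,c)$ the statement
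\[
\|v\|_T\le c\|v-K_\tau v\|_T\qquad\text{for all }v\in\Le,\ T\ge0.
\]
Assume that $K_\tau$ is continuable whenever $\mathrm S(\theta,2c)$ holds for all $\theta\in[0,\tau]$. Then $\mathrm S(\tau,c)$ holds for all $\tau\in[0,1]$.
\end{lemma}

\begin{proof}
Since $K_0=0$, we have $c\ge1$ and $\mathrm S(0,c)$ holds. Choose $\delta>0$ such that $\|K_\tau-K_\theta\|\le1/(2c)$ whenever $|\tau-\theta|\le\delta$. Suppose that $\mathrm S(\theta,c)$ holds for all $\theta\le\tau_0$, and let $\tau\le\tau_0+\delta$. The triangle inequality gives $\mathrm S(\theta,2c)$ for all $\theta\le\tau$, so $K_\tau$ is continuable. Given $v$ and $T$, the continuation satisfies $(I-K_\tau)\tilde v=P_T(I-K_\tau)v\in\Lt$. Hence $\tilde v\in\Lt$ by $\mathrm S(\tau,2c)$, and
\[
\|v\|_T\le\|\tilde v\|\le c\|\tilde v-K_\tau\tilde v\|=c\|v-K_\tau v\|_T.
\]
This is $\mathrm S(\tau,c)$. Finitely many such steps cover $[0,1]$.
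\end{proof}

\section{Multipliers that are negative at high frequency}\label{sec:suff}

We first attach finite-horizon forms to $\Pi$. Part (ii) of the next lemma is a factorization-free version of Lemma~8 of \citet{SV18}, which treats rational data.

\begin{lemma}\label{lem:ext}
Let $G\in\Hi$ and $\Pi$ satisfy \eqref{eq:fdi} and \eqref{eq:pos}. Let $F_T$ be the space of signals in $\Lt^{m+l}$ that vanish on $[0,T]$. For each $x\in\Le^{m+l}$ there is a unique $E_Tx\in\Lt^{m+l}$ that agrees with $x$ on $[0,T]$ and satisfies $[E_Tx,y]=0$ for all $y\in F_T$. The forms $\sigma_T(x)=\sigma(E_Tx)$ have the following properties.
\begin{enumerate}
\item[(i)] $\sigma_T(Gw,w)\le-\epsilon\|w\|_T^2$ for all $w\in\Le$.
\item[(ii)] Let $\Delta$ satisfy the IQC. Suppose that some $G_1\in\Hi$ satisfies \eqref{eq:fdi}, possibly with another $\epsilon$, and forms a stable loop with $\Delta$. Then $\sigma_T(v,\Delta v)\ge0$ for all $v\in\Le$, and $G$ and $\Delta$ are separated.
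\end{enumerate}
\end{lemma}

\begin{proof}
Write $[x,y]=\ip{x}{Qy}$, with $Q$ bounded and self-adjoint on $\Lt^{m+l}$, and let $Q_T$ be the compression of $Q$ to $F_T$. By causality, each $x\in F_T$ has the form $x=(b,0)+(Ga,a)$ with $a,b$ vanishing on $[0,T]$. For $x'=(b,0)-(Ga,a)\in F_T$ we get
\[
[x,x']=\sigma(b,0)-\sigma(Ga,a)\ge\kappa\|b\|^2+\epsilon\|a\|^2\ge c_1\|x\|\,\|x'\|,
\]
where $c_1>0$ is independent of $T$. Thus $\|Q_Tx\|\ge c_1\|x\|$. Being self-adjoint, $Q_T$ is invertible, and the unique extension is
\begin{equation}\label{eq:ET}
E_Tx=P_Tx-Q_T^{-1}(I-P_T)QP_Tx.
\end{equation}
In particular, the forms $\sigma_T$ are bounded as in Lemma~\ref{lem:est}(ii). Every $y\in\Lt$ that agrees with $x$ on $[0,T]$ satisfies
\begin{equation}\label{eq:split}
\sigma_T(x)=\sigma(y)-\sigma(y-E_Tx).
\end{equation}

(i) Let $(z_1,z_2)=E_T(Gw,w)$ and apply \eqref{eq:split} with $y=(Gz_2,z_2)$. This gives
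\[
\sigma_T(Gw,w)=\sigma(Gz_2,z_2)-\sigma(Gz_2-z_1,0)\le-\epsilon\|z_2\|^2\le-\epsilon\|w\|_T^2.
\]

(ii) Let $(z_1,z_2)=E_T(v,\Delta v)$ and $\tilde v=(I-G_1\Delta)^{-1}(z_1-G_1z_2)\in\Lt$. On $[0,T]$ we have $z_1-G_1z_2=(I-G_1\Delta)v$, so $P_T\tilde v=P_Tv$. With $a=\Delta\tilde v-z_2$, the definition of $\tilde v$ reads $\tilde v-z_1=G_1a$. Hence \eqref{eq:split} gives
\[
\sigma_T(v,\Delta v)=\sigma(\tilde v,\Delta\tilde v)-\sigma(G_1a,a)\ge0.
\]
Separation follows from Lemma~\ref{lem:est}(ii).
\end{proof}

The auxiliary plant $G_1$ need not be close to $G$. We choose one that contains a pure delay, so that all its loops are well-posed. The delay can be inserted without violating \eqref{eq:fdi} if $G$ is first rolled off slowly enough to cause almost no phase lag.

\begin{theorem}\label{thm:suff}
Let $G\in\Hi$ and a multiplier $\Pi$ satisfy \eqref{eq:fdi}. Assume that for every $\delta>0$ there is $\Omega$ such that
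\begin{equation}\label{eq:hf}
\Pi_{22}(j\omega)\le\delta I\quad\text{for almost all }|\omega|\ge\Omega.
\end{equation}
Let $\Delta_\tau$ be a path from $0$ to $\Delta$ along which the IQC is satisfied. Then $G$ and $\Delta$ are separated. If \eqref{eq:pos} holds too, then \eqref{eq:hard} holds for the forms of Lemma~\ref{lem:ext}.
\end{theorem}

\begin{proof}
Let $\gamma\ge1$ bound the gains of all $\Delta_\tau$, and put $\Pi^\delta=\Pi+2\delta\diag(\gamma^2I,-I)$. Every $\Delta_\tau$ satisfies the IQC defined by $\Pi^\delta$, and $\Pi^\delta_{11}\ge2\delta I$. For $\lambda\in\mathbb C$ define
\[
X(\lambda,\omega)=\begin{bmatrix}\lambda G(j\omega)\\ I\end{bmatrix}^*\Pi^\delta(j\omega)\begin{bmatrix}\lambda G(j\omega)\\ I\end{bmatrix}.
\]
Take $\delta>0$ so small that $X(1,\omega)\le-\delta I$ almost everywhere, and take $\Omega>0$ from \eqref{eq:hf}. For $|\omega|\ge\Omega$ we also have $X(0,\omega)\le-\delta I$. Since $\Pi_{11}^\delta\ge0$, the function $X$ is convex in $\lambda$, so $X(\lambda,\omega)\le-\delta I$ for $\lambda\in[0,1]$ and $|\omega|\ge\Omega$. As $G$ and $\Pi$ are bounded, there is $\beta>0$ such that $X(\lambda,\omega)\le-\delta I/2$, for almost all $\omega$, in each of the cases
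\begin{equation}\label{eq:cases}
|\omega|\le\Omega,\ \ |\lambda-1|\le\beta;\qquad\qquad|\omega|\ge\Omega,\ \ \operatorname{dist}(\lambda,[0,1])\le\beta.
\end{equation}

Choose $\alpha\in(0,\beta/\pi]$ with $|(1+j\omega)^{-\alpha}-1|\le\beta/2$ for $|\omega|\le\Omega$. At every frequency, $(1+j\omega)^{-\alpha}$ has modulus at most $1$ and argument at most $\beta/2$ in absolute value. Choose $\Omega_1\ge\Omega$ beyond which its modulus is at most $\beta$, and set
\[
h=\frac{\beta}{2\Omega_1},\qquad\lambda(s)=e^{-sh}(1+s)^{-\alpha},\qquad G_1=\lambda G\in\Hi.
\]
For $|\omega|\le\Omega_1$ the delay changes the value by at most $\beta/2$, and for $|\omega|\ge\Omega_1$ we have $|\lambda(j\omega)|\le\beta$. So $\lambda(j\omega)$ always falls under \eqref{eq:cases}, and $G_1$ satisfies \eqref{eq:fdi} for $\Pi^\delta$.

Because $G_1$ contains the delay $h$, the equation $v=G_1\Delta_\tau v+r$ is solved uniquely and causally on successive intervals of length $h$. Thus each $G_1\Delta_\tau$ is continuable. By Lemmas~\ref{lem:est}(i) and~\ref{lem:hom}, the loop of $G_1$ and $\Delta$ is stable. Lemma~\ref{lem:ext}(ii), applied to $\Pi^\delta$, now shows that $G$ and $\Delta$ are separated, and that the corresponding forms satisfy $\sigma_T^\delta(v,\Delta v)\ge0$.

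If \eqref{eq:pos} holds, then $Q_T$ is invertible for $\Pi$ itself, and \eqref{eq:ET} shows that $\sigma_T^\delta(x)\to\sigma_T(x)$ as $\delta\to0$. With Lemma~\ref{lem:ext}(i), this gives \eqref{eq:hard}.
\end{proof}

\begin{remark}
If $G$ is strictly proper, then \eqref{eq:hf} follows from \eqref{eq:fdi}. In that case $e^{-sh}G\to G$ in $\Hi$, and the familiar device of inserting a small delay is enough. The roll-off and Lemma~\ref{lem:ext} are needed when $G$ has feedthrough.
\end{remark}

\section{Systems with continuous feedthrough}\label{sec:cf}

We now place no condition on $\Pi_{22}$ and restrict $\Delta$ instead.

\begin{definition}\label{def:cf}
A bounded causal operator $K$ has \emph{continuous feedthrough} if there is $h>0$ with the following property. For all $T\ge0$ and $v\in\Le^m$ there is a function $\psi(t,z)$ on $[T,T+h]\times\R^m$, measurable in $t$ and continuous in $z$, such that
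\[
(K\tilde v)(t)=\psi(t,\tilde v(t))\quad\text{for almost all }t\in[T,T+h]
\]
whenever $P_T\tilde v=P_Tv$. The closure of this class in the gain norm is denoted by $\mathcal C$.
\end{definition}

The class $\mathcal C$ contains every bounded operator given by a continuous function of $v(t)$ and of finitely many values of $v$ with constant delays. It also contains every bounded state-space system $(\Delta v)(t)=g(x(t),v(t))$, $x(0)=0$, for which $v\mapsto\dot x$ is bounded and causal, and $g$ is continuous and globally Lipschitz in $x$, uniformly in $v$. Indeed, replacing $x(t)$ by $x(t-h)$ changes such an operator by $O(h)$ in gain.

\begin{theorem}\label{thm:cf}
Let $G\in\RH$ and a multiplier $\Pi$ satisfy \eqref{eq:fdi}. Then every admissible $\Delta\in\mathcal C$ is separated from $G$.
\end{theorem}

\begin{proof}
Let $D=G(\infty)$. Since $D+e^{-sh}(G-D)\to G$ in $\Hi$ as $h\to0$, we have $G\Delta\in\mathcal C$. Lemma~\ref{lem:est}(i) gives $c_0$ with $\|v\|\le c_0\|v-\tau G\Delta v\|$ for $v\in\Lt$ and $\tau\in[0,1]$. Choose $K$ with continuous feedthrough and $\|K-G\Delta\|\le1/(4c_0)$. The path $K_\tau=\tau K$ satisfies the $\Lt$ bound of Lemma~\ref{lem:hom} with $c=2c_0$. Moreover, $\mathrm S(1,c)$ implies that $G$ and $\Delta$ are separated with constant $4c_0$. So it suffices to show that $\tau K$ is continuable if $\mathrm S(\theta,2c)$ holds for all $\theta\le\tau$.

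Fix $v$ and $T$, and let $\psi$ be as in Definition~\ref{def:cf}. We must find $z\in\Lt[T,T+h]$ with $z=\tau\psi(\cdot,z)$. The argument can then be repeated on the next interval. Put $\rho=\|v\|_T$ and $k=\max\{1,\|K\|\}$. For $z\in\Lt[T,T+h]$ and $\theta\in[0,\tau]$,
\begin{equation}\label{eq:apriori}
\|\psi(\cdot,z)\|\le k(\rho+\|z\|),\qquad\|z\|\le2c\big((1+k)\rho+\|z-\theta\psi(\cdot,z)\|\big).
\end{equation}

\emph{An a priori bound.} We claim that there is $R$ such that $\|z\|\le R$ for every measurable $z$ satisfying $z(t)=\theta(t)\psi(t,z(t))$ almost everywhere, with $\theta(\cdot)$ measurable and $[0,\tau]$-valued. Split $[0,\tau]$ into finitely many intervals of length at most $1/(4ck)$, and pick $\theta_i$ in the $i$th interval. Let $z'$ equal $z$ where $\theta(t)$ lies in that interval and $|z(t)|\le n$, and let $z'=0$ elsewhere. Then
\[
\|z'-\theta_i\psi(\cdot,z')\|\le\frac{\|\psi(\cdot,z')\|}{4ck}+\|\psi(\cdot,0)\|\le\frac{\rho+\|z'\|}{4c}+k\rho.
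\]
By \eqref{eq:apriori}, $\|z'\|\le(4c(1+2k)+1)\rho$. Letting $n\to\infty$ and summing over $i$ proves the claim.

\emph{Existence.} Let $\pi_n$ be the radial projection of $\R^m$ onto the closed ball of radius $n$. By Brouwer's theorem, $z\mapsto\pi_n(\tau\psi(t,z))$ has a fixed point $z_n(t)$. Filippov's implicit function theorem \citep[Theorem~18.17]{AB06} allows $z_n$ to be chosen measurable. The claim applies to $z_n$, so the set on which $|z_n(t)|=n$ has measure at most $R^2/n^2$. For almost every $t$ there is therefore a least $n$ with $|z_n(t)|<n$. Let $z(t)=z_n(t)$ for this $n$. Then $z$ is measurable and $z=\tau\psi(\cdot,z)$. By the claim, $z\in\Lt[T,T+h]$.
\end{proof}

\section{Well-posed loops that are unstable}\label{sec:nec}

\subsection{An example with a relay}

The mechanism is easiest to see with a discontinuous $\Delta$. Let $G=I_2$ and $\sigma(v,w)=\frac12\|v\|^2-2\ip vw+\frac12\|w\|^2$, so that \eqref{eq:fdi} and \eqref{eq:pos} hold. For $v=(p,q)$ define
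\[
\Delta v=(-q-f,\ q+p),\qquad f(t)=4|q(t-1)|\sgn p(t),
\]
where $\sgn0=1$ and $q(t)=0$ for $t<0$. For $v\in\Lt$ we have $\ip v{\Delta v}\le\|q\|^2$ and $\|\Delta v\|\ge\|f\|-\|q\|=3\|q\|$. Hence $\ip v{\Delta v}\le\frac13\|v\|\|\Delta v\|$, and $\Delta$ is admissible. The loop $v=\Delta v+r$ is well-posed, because it is equivalent to the recursion
\[
p=-r_2,\qquad q(t)=r_1(t)+r_2(t)-4|q(t-1)|\sgn p(t).
\]
If $r_1$ is the indicator function of $[0,1]$ and $r_2=0$, then $|q|=4^n$ on $(n,n+1)$. So the loop is unstable. For $0<\tau<1$ the same input has no response, since on $(1,2)$ the loop equations require
\[
\Big(1+\frac{\tau^2}{1-\tau}\Big)p(t)=-4\tau|q(t-1)|\sgn p(t)\quad\text{with }q(t-1)\ne0.
\]

\subsection{Lipschitz uncertainties}

Let $H=\ell_2$ be the real sequence space. In $H$ the relay has a Lipschitz substitute, which leads to the following lemma.

\begin{lemma}\label{lem:gadget}
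For every $\vartheta>0$ there are a Lipschitz causal operator $\Gamma$ on $\Le(H)$ with $\Gamma0=0$, a signal $d\in\Lt(H)$, and $\delta_0>0$ such that:
\begin{enumerate}
\item[(i)] $\ip u{\Gamma u}\le\vartheta\|u\|\|\Gamma u\|$ for all $u\in\Lt(H)$;
\item[(ii)] for every causal linear $Z$ with $\|Z\|\le\delta_0$, the operator $I-(I+Z)\Gamma$ has a causal inverse on $\Le(H)$, which is Lipschitz on each finite horizon;
\item[(iii)] each of these inverses maps $d$ to a signal outside $\Lt(H)$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{app:gadget}.\end{proof}

To place $\Gamma$ in a loop with finitely many channels, we encode $H$-valued signals as scalar signals of high frequency. Encoder and decoder must both be causal, and decoding must be exact.

\begin{lemma}\label{lem:mux}
For all large integers $N$ there are an isometry $V_N:\Lt(H)\to\Lt(\R)$ and bounded causal linear operators $A_N:\Lt(H)\to\Lt(\R)$ and $B_N:\Lt(\R)\to\Lt(H)$, with $B_NA_N=I$, such that as $N\to\infty$:
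\begin{enumerate}
\item[(i)] $\|A_N-V_N\|\to0$ and $\|B_N-V_N^*\|\to0$;
\item[(ii)] $\sup_{\|y\|=1}\|Y\,\widehat{V_Ny}\|_{L_2(j\R)}\to0$ for every bounded measurable $Y$ with $Y(j\omega)\to0$ as $|\omega|\to\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{app:mux}.\end{proof}

The fact that causal operators with causal inverses can change the number of channels is due to \citet{Larson85}, building on \citet{Andersen80}; see also \citet{Davidson84}. The Appendix gives a direct construction because we need real scalar signals and property~(ii).

\begin{theorem}\label{thm:nec}
Let $G\in\Hi$ and $\Pi$ satisfy \eqref{eq:fdi} and \eqref{eq:pos}. Suppose that $G(j\omega)\to D$ and $\Pi(j\omega)\to\Pi^\infty$ as $|\omega|\to\infty$, and that $\Pi_{22}^\infty$ has a positive eigenvalue. Then there is a bounded, causal, Lipschitz operator $\Delta$ such that:
\begin{enumerate}
\item[(i)] $\tau\Delta$ satisfies the IQC for every $\tau\ge0$;
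\item[(ii)] the loop of $G$ and $\Delta$ is well-posed;
\item[(iii)] some $r\in\Lt$ produces a response $v\notin\Lt$.
\end{enumerate}
The map $r\mapsto v$ is Lipschitz on each finite horizon. There is also a bounded causal operator with properties (i)--(iii) that is time-invariant and continuous on $\Lt$.
\end{theorem}

\begin{proof}
The matrices $D$ and $\Pi^\infty$ are real by conjugate symmetry. Choose $\eta\in\R^l$ with $b=\eta^\top\Pi_{22}^\infty\eta>0$. The limit of \eqref{eq:fdi} gives
\[
(D\eta)^\top\Pi_{11}^\infty D\eta+2(D\eta)^\top\Pi_{12}^\infty\eta+b<0,
\]
so $\beta=-(D\eta)^\top\Pi_{12}^\infty\eta$ is positive. Put $\zeta=-\Pi_{12}^\infty\eta/\beta$, so that $\zeta^\top D\eta=1$. Fix $\Gamma$, $d$, $\delta_0$ from Lemma~\ref{lem:gadget} with $\vartheta=\sqrt{\kappa b}/(2\beta|\zeta|)$. Omitting the index $N$, define
\[
\Delta v=\eta\,A\,\Gamma(B\zeta^\top v).
\]
This operator is bounded, causal and Lipschitz. Below, $o(1)$ denotes a quantity that tends to zero as $N\to\infty$, uniformly in $v$ and $\tau$.

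(i) Let $v\in\Lt$, $u=B\zeta^\top v$ and $y=\Gamma u$. Apply Lemma~\ref{lem:mux}, taking for $Y$ the entries of $\Pi-\Pi^\infty$. This gives $\sigma(0,\Delta v)=(b+o(1))\|y\|^2$ and
\[
[(v,0),(0,\Delta v)]=-\beta\ip{\zeta^\top v}{Vy}+o(1)\|v\|\|y\|=-\beta\ip uy+o(1)\|v\|\|y\|.
\]
Now $\ip uy\le\vartheta\|u\|\|y\|$ and $\|u\|\le(1+o(1))|\zeta|\|v\|$. Therefore, for $\tau\ge0$,
\begin{equation}\label{eq:iqcest}
\sigma(v,\tau\Delta v)\ge\kappa\|v\|^2-\big(\sqrt{\kappa b}+o(1)\big)\|v\|\|\tau y\|+\big(b+o(1)\big)\|\tau y\|^2.
\end{equation}
The right-hand side is nonnegative once $N$ is large.

(ii) The operator $Z=B\zeta^\top(G-D)\eta A$ is causal and linear, and $\|Z\|=o(1)$ by Lemma~\ref{lem:mux}. Fix $N$ so large that (i) holds and $\|Z\|\le\delta_0$. Since $BA=I$ and $\zeta^\top D\eta=1$, every solution of $v=G\Delta v+r$ yields a solution $u=B\zeta^\top v$ of
\begin{equation}\label{eq:reduced}
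u=(I+Z)\Gamma u+B\zeta^\top r,
\end{equation}
and $v=G\eta A\Gamma u+r$. Conversely, if $u$ solves \eqref{eq:reduced}, then this formula defines a signal $v$ with $B\zeta^\top v=u$, which therefore solves the loop. By Lemma~\ref{lem:gadget}(ii), the loop is well-posed and $r\mapsto v$ is Lipschitz on each finite horizon.

(iii) The input $r^*=D\eta Ad\in\Lt$ satisfies $B\zeta^\top r^*=d$. Hence $u\notin\Lt$, and so $v\notin\Lt$.

For the last assertion, let the input decide when $\Delta$ starts. Let $S_a$ be the right shift by $a$ and $S_a^*$ the left shift. Estimate \eqref{eq:iqcest} is unchanged if $V,A,B$ are replaced by $S_aV,S_aA,BS_a^*$. So $S_a\Delta S_a^*$ satisfies (i) for every $a\ge0$. For $v\ne0$ let $a(v)$ be the unique time with $\int_0^{a(v)}\|v\|_t\,dt=1$, and define
\[
\tilde\Delta v=S_{a(v)}\Delta S_{a(v)}^*v,\qquad\tilde\Delta0=0.
\]
This operator is bounded and satisfies (i). It is causal, because its output vanishes before $a(v)$ and $P_Tv$ determines $\min\{a(v),T\}$. It commutes with right shifts, because $a(S_tv)=a(v)+t$. It is continuous at $v\neq0$ because $a(\cdot)$ is continuous there and shifts are strongly continuous, and at $v=0$ because it is bounded.

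A nonzero solution of $v=G\tilde\Delta v+r$ equals $r$ up to time $a(v)$, so $r\ne0$ and $a(v)=a(r)$. From that time on, the equation is a shifted copy of the loop with $\Delta$. This proves (ii). For (iii), take any $r_0\neq0$, put $a=a(r_0)$, and use the input $P_ar_0+S_ar^*$.
\end{proof}

\section{Equivalence of IQC and graph separation results}\label{sec:comp}

\subsection{Stability results}

\begin{theorem}\label{thm:main}
Let $G\in\RH$ and $\Pi\in\RL$ satisfy \eqref{eq:fdi} and \eqref{eq:pos}. The following are equivalent.
\begin{enumerate}
\item[(a)] $\Pi_{22}(\infty)\le0$.
\item[(b)] There is a factorization $\Pi=\Psi^\sim M\Psi$, with $\Psi\in\RH$ and $M$ constant and symmetric, such that the forms $\sigma_T(x)=\int_0^T(\Psi x)^\top M(\Psi x)\,dt$ satisfy both conditions in \eqref{eq:hard} for every admissible $\Delta$.
\item[(c)] Every admissible $\Delta$ is separated from $G$.
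\item[(d)] Every well-posed loop of $G$ with an admissible Lipschitz $\Delta$ is stable.
\item[(e)] Every well-posed loop of $G$ with an admissible, continuous, time-invariant $\Delta$ is stable.
\end{enumerate}
\end{theorem}

\begin{proof}
(a)$\Rightarrow$(b). Let $U=\sm{I&G\\0&I}$. By \eqref{eq:pos} and \eqref{eq:fdi}, the first diagonal block of $U^\sim\Pi U$ is uniformly positive and the second is uniformly negative. Every rational multiplier with these properties equals $\Psi_0^\sim J\Psi_0$, where $J=\diag(I_m,-I_l)$ and $\Psi_0,\Psi_0^{-1}\in\RH$ \citep[Lemma~4]{Seiler15}. Take $\Psi=\Psi_0U^{-1}$ and $M=J$, so that $\Psi,\Psi^{-1}\in\RH$. The signal $\Psi^{-1}P_T\Psi x$ agrees with $x$ on $[0,T]$. For $y\in F_T$ we have $[\Psi^{-1}P_T\Psi x,y]=\ip{P_T\Psi x}{J\Psi y}=0$. So this signal is $E_Tx$, and the forms in (b) are those of Lemma~\ref{lem:ext}. Theorem~\ref{thm:suff} with $\Delta_\tau=\tau\Delta$ gives \eqref{eq:hard}.

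The implication (b)$\Rightarrow$(c) is Lemma~\ref{lem:est}(ii), and (c) implies (d) and (e) by definition. If (a) fails, then (d) and (e) both fail by Theorem~\ref{thm:nec}.
\end{proof}

For two nonlinear systems, Corollary~2 of \citet{CS17} needs $\Pi$ to be positive-negative at all frequencies. If the homotopy starts from a stable linear loop, the signs are needed only at infinity.

\begin{corollary}\label{cor:two}
Let $\Pi\in\RL$ satisfy $\Pi_{11}(\infty)\ge0$ and $\Pi_{22}(\infty)\le0$. Let $G_\tau$ and $\Delta_\tau$ be paths of possibly nonlinear operators, with $G_0$, $\Delta_0$ and $(I-G_0\Delta_0)^{-1}$ in $\RH$. Assume that, for some $\epsilon>0$,
\[
\sigma(v,\Delta_\tau v)\ge0,\qquad\sigma(G_\tau w,w)\le-\epsilon\|w\|^2\qquad\text{for all }v,w\in\Lt,\ \tau\in[0,1].
\]
Then there is $c$ with $\|(v,w)\|_T\le c\|(v-G_1w,\,w-\Delta_1v)\|_T$ for all $v,w\in\Le$ and $T\ge0$.
\end{corollary}

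\begin{proof}
We use the augmentation from Corollary~1 of \citet{CS17}. For $u=(v,w)$ and $y=(y_1,y_2)$, put $\mathbf D_\tau u=(\Delta_\tau v,G_\tau w)$, $\mathbf Gy=(y_2,y_1)$ and
\[
\sigma_a(u,y)=\sigma(v,y_1)-\sigma(y_2,w)-\epsilon'\big(\|y_2\|^2+\|w\|^2\big).
\]
For small $\epsilon'>0$ we have $\sigma_a(u,\mathbf D_\tau u)\ge0$ for all $\tau$, and $\sigma_a(\mathbf Gy,y)=-\epsilon'\|y\|^2$. Now shift the loop by $\mathbf D_0$:
\[
\mathbf D_\tau'=\mathbf D_\tau-\mathbf D_0,\qquad\mathbf G'=(I-\mathbf G\mathbf D_0)^{-1}\mathbf G\in\RH,\qquad\sigma'(u,y)=\sigma_a(u,y+\mathbf D_0u).
\]
The path $\mathbf D'_\tau$ starts at $0$ and satisfies the IQC given by $\sigma'$. Also $\sigma'(\mathbf G'y,y)=-\epsilon'\|(I-\mathbf D_0\mathbf G)^{-1}y\|^2$, which gives \eqref{eq:fdi}. The second diagonal block of the multiplier of $\sigma'$ is $\diag(\Pi_{22},-\Pi_{11}-\epsilon'I)$, which satisfies \eqref{eq:hf}. So $\mathbf G'$ and $\mathbf D_1'$ are separated by Theorem~\ref{thm:suff}. The result follows from $I-\mathbf G'\mathbf D_1'=(I-\mathbf G\mathbf D_0)^{-1}(I-\mathbf G\mathbf D_1)$.
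\end{proof}

\subsection{Discussion}

Condition (a) covers uncertainty sets that no positive-negative multiplier can certify. Take $G=\frac1{s+1}I_2$ and $\sigma(v,w)=\|v-Gw\|^2-\frac1{16}\|w\|^2$. Then \eqref{eq:fdi}, \eqref{eq:pos} and (a) hold. The gains $\Delta=\sm{0&4\\0&0}$ and $\Delta=\sm{0&0\\4&0}$ are both admissible, because $w=\tau\Delta v$ implies $w=\tau\Delta(v-Gw)$. Any multiplier with $\Pi_{22}\le0$ at all frequencies that admits both gains also admits their average, by concavity in $w$. The average gives a closed-loop pole at $s=1$. By Theorem~\ref{thm:MR}, such a multiplier cannot satisfy \eqref{eq:fdi}.

When (a) fails, Theorem~\ref{thm:MR} shows that the loop built in Theorem~\ref{thm:nec} is ill-posed for some $\tau\in(0,1)$. Nothing in the solvability of the actual loop reveals this, since its solutions exist, are unique, and depend causally and Lipschitz continuously on the input over finite horizons. In particular, the incremental IQC in \citet{CKFS24} cannot be replaced by an ordinary IQC together with a finite incremental gain. On the other hand, Theorem~\ref{thm:cf} shows that every such example lies outside $\mathcal C$.

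The normalization \eqref{eq:pos} is needed for necessity. For $G=1$ and $\Pi=\sm{0&-1\\-1&1}$, letting $\tau\to0$ shows that every admissible $\Delta$ is also admissible for $\sm{0&-1\\-1&0}$. So (c) holds by Theorem~\ref{thm:suff}, although $\Pi_{22}=1$. We have not determined whether the destabilizing uncertainty can be Lipschitz and time-invariant at the same time.

\section{Conclusion}\label{sec:conc}

For rational data with $\Pi_{11}$ uniformly positive, the frequency-domain hypotheses of the IQC theorem imply graph separation for all admissible uncertainties exactly when $\Pi_{22}(\infty)\le0$. In that case one $J$-spectral factorization converts both conditions to finite horizons, and no intermediate loop has to be examined. Otherwise well-posedness along the homotopy cannot be deleted, even for Lipschitz uncertainties. For a stable rational plant and an uncertainty with continuous feedthrough, it can be deleted whatever the multiplier.

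\begin{thebibliography}{99}
\bibitem[Aliprantis and Border(2006)]{AB06} C.~D. Aliprantis and K.~C. Border. \emph{Infinite Dimensional Analysis}. Springer, 3rd edition, 2006.
\bibitem[Andersen(1980)]{Andersen80} N.~T. Andersen. Compact perturbations of reflexive algebras. \emph{J. Funct. Anal.}, 38:366--400, 1980.
\bibitem[Arveson(1975)]{Arveson75} W.~Arveson. Interpolation problems in nest algebras. \emph{J. Funct. Anal.}, 20:208--233, 1975.
\bibitem[Baron-Prada et~al.(2026)]{BP26} E.~Baron-Prada, J.~P.~J. Krebbekx, A.~Anta, and F.~D\"orfler. Scaled graph containment for feedback stability: soft-hard equivalence and conic regions. arXiv:2604.05567, 2026.
\bibitem[Benyamini and Sternfeld(1983)]{BS83} Y.~Benyamini and Y.~Sternfeld. Spheres in infinite-dimensional normed spaces are Lipschitz contractible. \emph{Proc. Amer. Math. Soc.}, 88:439--445, 1983.
\bibitem[Carrasco and Seiler(2017)]{CS17} J.~Carrasco and P.~Seiler. Conditions for the equivalence between IQC and graph separation stability results. arXiv:1704.04816, 2017.
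\bibitem[Chaffey et~al.(2024)]{CKFS24} T.~Chaffey, A.~Kharitenko, F.~Forni, and R.~Sepulchre. A homotopy theorem for incremental stability. arXiv:2412.01580, 2024.
\bibitem[Chen et~al.(2026)]{CKS26} C.~Chen, S.~Z. Khong, and R.~Sepulchre. Scaled relative graph separation for unbounded nonlinear systems. arXiv:2611.29657, 2026.
\bibitem[Davidson(1984)]{Davidson84} K.~R. Davidson. Similarity and compact perturbations of nest algebras. \emph{J. Reine Angew. Math.}, 348:72--87, 1984.
\bibitem[Freeman(2022)]{Freeman22} R.~A. Freeman. On the role of well-posedness in homotopy methods for the stability analysis of nonlinear feedback systems. In \emph{Trends in Nonlinear and Adaptive Control}, pages 43--82. Springer, 2022.
\bibitem[Guiver and Logemann(2026)]{GL26} C.~Guiver and H.~Logemann. Well-posedness of Lur'e systems with feedthrough. \emph{J. Differential Equations}, 456:114050, 2026.
\bibitem[Larson(1985)]{Larson85} D.~R. Larson. Nest algebras and similarity transformations. \emph{Ann. of Math.}, 121:409--427, 1985.
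\bibitem[Megretski(2010)]{Megretski10} A.~Megretski. KYP lemma for non-strict inequalities and the associated minimax theorem. arXiv:1008.2552, 2010.
\bibitem[Megretski and Rantzer(1997)]{MR97} A.~Megretski and A.~Rantzer. System analysis via integral quadratic constraints. \emph{IEEE Trans. Automat. Control}, 42(6):819--830, 1997.
\bibitem[Safonov(1980)]{Safonov80} M.~G. Safonov. \emph{Stability and Robustness of Multivariable Feedback Systems}. MIT Press, 1980.
\bibitem[Scherer and Veenman(2018)]{SV18} C.~W. Scherer and J.~Veenman. Stability analysis by dynamic dissipation inequalities: on merging frequency-domain techniques with time-domain conditions. \emph{Systems Control Lett.}, 121:7--15, 2018. Numbering as in arXiv:1803.05804.
\bibitem[Seiler(2015)]{Seiler15} P.~Seiler. Stability analysis with dissipation inequalities and integral quadratic constraints. \emph{IEEE Trans. Automat. Control}, 60(6):1704--1709, 2015.
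\bibitem[Teel(1996)]{Teel96} A.~R. Teel. On graphs, conic relations, and input-output stability of nonlinear feedback systems. \emph{IEEE Trans. Automat. Control}, 41(5):702--709, 1996.
\bibitem[Veenman and Scherer(2013)]{VS13} J.~Veenman and C.~W. Scherer. Stability analysis with integral quadratic constraints: a dissipativity based proof. In \emph{Proc. 52nd IEEE Conf. on Decision and Control}, 2013.
\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:gadget}}\label{app:gadget}

In every infinite-dimensional normed space there is a Lipschitz map from the closed unit ball to the unit sphere that fixes each point of the sphere \citep{BS83}. Take such a map in $H$ and extend it by $y/|y|$ outside the ball. The result is a map $\varrho$ from $H$ to the unit sphere, with some Lipschitz constant $\Lambda$. For $p\in H$ put $\varphi(p,x)=x\varrho(p/x)$ if $x>0$, and $\varphi(p,0)=0$. Then
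\begin{equation}\label{eq:phi}
|\varphi(p,x)|=x,\qquad\ip p{\varphi(p,x)}\ge-x^2.
\end{equation}
Indeed, the inner product equals $x|p|$ if $|p|\ge x$, and it is at least $-x|p|$ otherwise.

The map $\varphi$ is $\Lambda$-Lipschitz in $p$. It is $1$-Lipschitz in $x$ on $[0,|p|]$. For $x'>x\ge|p|$ with $x>0$,
\[
|\varphi(p,x')-\varphi(p,x)|\le x'-x+x\Lambda|p|\Big(\frac1x-\frac1{x'}\Big)\le(1+\Lambda)(x'-x).
\]
So $\varphi$ is Lipschitz on $H\times[0,\infty)$.

Identify $H$ with $H\oplus H$ and write $u=(p,q)$. With $L=\max\{1,1/\vartheta\}$ and $q(t)=0$ for $t<0$, define
\[
\Gamma u=(-Lq-f,\ q+Lp),\qquad f(t)=4L\,\varphi\big(4Lp(t),|q(t-1)|\big).
\]
This operator is causal and Lipschitz, and $\Gamma0=0$.

(i) For $u\in\Lt$, \eqref{eq:phi} gives $\|f\|=4L\|q\|$ and $\ip pf\ge-\|q\|^2$. Hence
\begin{equation}\label{eq:three}
\|\Gamma u\|\ge\|Lq+f\|\ge3L\|q\|,
\end{equation}
and $\ip u{\Gamma u}=\|q\|^2-\ip pf\le2\|q\|^2\le\vartheta\|u\|\|\Gamma u\|$.

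(ii) For $e=(e_1,e_2)$, the equation $u-\Gamma u=e$ is equivalent to
\begin{equation}\label{eq:inv}
p=-e_2/L,\qquad Lq+f=e_1+e_2/L.
\end{equation}
On a horizon $[0,T_0]$ use the equivalent norm $\|u\|_*=\sup_{T\le T_0}\mu^T\|u\|_T$, where $0<\mu<1$. Causal Lipschitz operators keep their Lipschitz constants in this norm, and the unit delay has norm at most $\mu$. So for two signals $u,u'$,
\[
\|f-f'\|_*\le\Lambda_0\big(\|p-p'\|_*+\mu\|q-q'\|_*\big),
\]
with $\Lambda_0$ independent of $\mu$ and $T_0$. Fix $\mu$ with $\mu\Lambda_0\le1/2$. The second equation in \eqref{eq:inv} is then a contraction in $q$. Hence $\Phi=(I-\Gamma)^{-1}$ exists on $[0,T_0]$, with a Lipschitz constant $\Lambda_1$ in $\|\cdot\|_*$ that is independent of $T_0$.

The equation $u-(I+Z)\Gamma u=r$ is equivalent to $u=\Phi(r+Z\Gamma u)$. Choose $\delta_0\le1/30$ with $\delta_0\Lambda_1\operatorname{Lip}(\Gamma)\le1/2$. This equation is then a contraction, so it has a unique solution on $[0,T_0]$, which is Lipschitz in $r$. Uniqueness on every horizon gives a causal inverse on $\Le$.

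(iii) Let $d=(d_1,0)$, where $d_1$ has norm $1$ and is supported in $[0,1]$. Suppose that the response $u$ to $d$ lies in $\Lt$. Put $e=u-\Gamma u$ and $g=Lq+f=e_1+e_2/L$. Since $f=0$ on $[0,1]$, \eqref{eq:three} gives
\begin{equation}\label{eq:third}
\|P_1g\|=L\|P_1q\|\le\tfrac13\|g\|.
\end{equation}
By \eqref{eq:inv} and \eqref{eq:three}, $\|p\|\le\|e\|$ and $\|q\|\le\|g\|/3\le\|e\|$. Thus $\|\Gamma u\|\le\|u\|+\|e\|\le3\|e\|$, and $\|e-d\|=\|Z\Gamma u\|\le\|e\|/10$. It follows that $\|e-d\|\le1/9$ and $\|g-d_1\|\le2/9$. So $\|P_1g\|\ge7/9$ and $\|g\|\le11/9$, which contradicts \eqref{eq:third}.\qed

\section{Proof of Lemma~\ref{lem:mux}}\label{app:mux}

We construct the operators on $[0,1)$ and repeat them on each interval $[k,k+1)$. The index $N$ is omitted.

\emph{The isometry.} Let $\rad_n(t)=(-1)^{\lfloor2^nt\rfloor}$, $n\ge1$, be the Rademacher functions. Products of finitely many distinct $\rad_n$ are the Walsh functions, and they form an orthonormal basis of $\Lt[0,1)$. Let $W_0$ be the constants and $W_n$ the span of the Walsh functions whose largest index is $n$. For $n\ge1$, $W_n$ is also the span of the Haar functions whose support has length $2^{-(n-1)}$. For $n\ge0$ and $e=(e_i)_{i\ge1}\in H$, define the carrier
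\[
C_ne=\frac1{\sqrt N}\sum_{i\ge1}\ \sum_{k=n+1}^{n+N}e_i\,\rad_k\,\rad_{k+N+i},
\]
and set $V(g\,e)=g\cdot C_ne$ for $g\in W_n$.

Let $g\in W_n$ be a Walsh function and $k>n$. Then $g\,\rad_k\rad_{k+N+i}$ is a Walsh function that determines $g$, $k$ and $i$, since its two largest indices are $k$ and $k+N+i$. This has three consequences. First, $V$ is an isometry. Second, functions $g\cdot C_{n'}e$ with $g\in W_n$ and $n'\ge n$ are orthogonal for different $n$. Third, the ranges of $k$ in $C_n$ and $C_{n+\nu}$ differ in at most $2\nu$ elements, so
\begin{equation}\label{eq:slow}
\|g\cdot(C_n-C_{n+\nu})e\|\le\sqrt{2\nu/N}\,\|g\|\,|e|\qquad\text{for }g\in W_n,\ \nu\ge0.
\end{equation}

\emph{$V$ almost commutes with truncation.} Fix $t\in(0,1)$. Let $I_n$ be the half-open dyadic interval of length $2^{-n}$ that contains $t$, and let $I_n'=I_{n-1}\setminus I_n$ for $n\ge1$. The intervals $I_n'$ partition $[0,1)\setminus\{t\}$, and each lies on one side of $t$. Let $h_0=1$, and let $h_n\in W_n$ be the normalized Haar function supported on $I_{n-1}$. Every other Haar function is supported in some $I_n'$. These other Haar functions, together with the functions $\chi_n=2^{n/2}\mathbf 1_{I_n'}$, form an orthonormal basis of $\Lt[0,1)$. Since $\chi_n\in W_0\oplus\dots\oplus W_n$,
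\[
\chi_n=\sum_{k=0}^n\beta_{n,k}h_k,\qquad|\beta_{n,k}|=|\ip{\chi_n}{h_k}|\le2^{(k-n)/2}.
\]
Define $V^t(\chi_ne)=\chi_n\cdot C_ne$, and $V^t(g\,e)=V(g\,e)$ for the other Haar functions $g$. For a finite sum $y=\sum_n\chi_ne^{(n)}$ with $e^{(n)}\in H$,
\[
(V-V^t)y=\sum_{\nu\ge1}\ \sum_{k\ge0}\beta_{k+\nu,k}\;h_k\cdot(C_k-C_{k+\nu})e^{(k+\nu)}.
\]
For fixed $\nu$ the terms of the inner sum are orthogonal. Hence \eqref{eq:slow} gives
\[
\|V-V^t\|\le\sum_{\nu\ge1}2^{-\nu/2}\sqrt{2\nu/N}\le\frac7{\sqrt N}.
\]
The operator $V^t$ maps signals supported in $I_n'$ to signals supported in $I_n'$, so $P_tV^t=V^tP_t$. Consequently, for every $t$,
\begin{equation}\label{eq:almost}
\|P_tV(I-P_t)\|\le\frac7{\sqrt N},\qquad\|P_tV^*(I-P_t)\|\le\frac7{\sqrt N}.
\end{equation}

\emph{Causal encoder and decoder.} The distance formula of \citet{Arveson75} states that the distance from a bounded operator $X$ to the causal linear operators equals $\sup_t\|P_tX(I-P_t)\|$. It is usually stated on one complex Hilbert space. The version needed here follows by applying it on the complexification of $\Lt(H)\oplus\Lt(\R)$, and then taking the off-diagonal block and the real part. By \eqref{eq:almost} there are causal linear $A$ and $B_0$ with $\|A-V\|\le8/\sqrt N$ and $\|B_0-V^*\|\le8/\sqrt N$. Since $V^*V=I$, we have $\|B_0A-I\|\to0$. For large $N$ the Neumann series gives a causal inverse of $B_0A$. Then $B=(B_0A)^{-1}B_0$ is causal, $BA=I$, and (i) holds.

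\emph{Frequency content.} Every Walsh function that occurs in $w=Vy$ has largest index greater than $N$. So $w$ has zero mean on each dyadic interval of length $2^{-N}$. By the Cauchy--Schwarz inequality on each such interval, the primitive $w_1(t)=\int_0^tw$ satisfies $\|w_1\|\le2^{-N}\|w\|$. Since $\hat w=j\omega\hat w_1$, for every $\Omega>0$ we obtain
\[
\frac1{\sqrt{2\pi}}\|Y\hat w\|_{L_2(j\R)}\le\Big(\Omega\,2^{-N}\|Y\|_\infty+\sup_{|\omega|>\Omega}|Y(j\omega)|\Big)\|y\|.
\]
Taking $\Omega=N$ proves (ii).\qed

\end{document}
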